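\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\softo}{\widetilde{\mathcal{O}}}
\newcommand{\fn}[1]{\textsc{#1}}

\begin{document}

\title{Learning weakly convex sets in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weakly convex hypotheses are unions of well-separated blocks in a metric space.
Stadtl\"ander, Horv\'ath, and Wrobel gave a generic algorithm that finds the largest weakly convex hull of $m$ positive examples avoiding $n$ negative ones.
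It takes at least quadratic time in every domain, and they asked whether it can be accelerated.
We show that it can, and that the possible gain depends on the geometry.
Our generic algorithm needs fewer than $2m$ nearest-block queries.
In their model, it uses linear storage and an asymptotically optimal number of calls to the domain.
With $N=m+n$, we then reduce the running time from quadratic to $\bigo(N\log^2 N)$ for unions of convex polygons and to $\bigo(N\log^{d+1}N)$ for unions of hyperrectangles in any fixed dimension $d$.
For Euclidean spaces of fixed dimension and integer coordinates of logarithmic length, we obtain $\softo(N^{2-1/(d^2+d+1)})$.
All algorithms are exact and deterministic.
Under the Strong Exponential Time Hypothesis, the Euclidean exponent must tend to $2$ with the dimension, and no exponent below $2$ is possible for Boolean functions.

\medskip\noindent
\textbf{Keywords:} consistent hypothesis finding $\cdot$ weak convexity $\cdot$ agglomerative clustering $\cdot$ fine-grained complexity
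\end{abstract}

\section{Introduction}

In the \emph{consistent hypothesis finding} (CHF) problem, a learner must produce a hypothesis that contains all positive and no negative examples.
For convex hypotheses, it suffices to examine the convex hull of the positive examples.
Concepts made of several separate regions call for a richer class.
Extending work of \citet{Ekin2000} on Boolean functions, \citet{SHW} proposed \emph{weakly convex} sets, in which convexity is imposed only on pairs of points at distance at most a threshold $\theta$.
Their main theorem states that, in blockwise convex metric spaces, the largest consistent weakly convex hull can be computed with polynomially many calls to four domain-specific functions.

Their algorithm computes all pairwise distances between blocks, and so it is at least quadratic even in the plane.
They ask whether methods for single linkage clustering can improve it.
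The difficulty is that the hull of two merged blocks may be much closer to a third block than either of the two was.
One merge can thus set off a long cascade, and the relevant thresholds cannot be read off a minimum spanning tree.

In this paper we improve their theorem, both in general and for its two geometric applications (see Table~\ref{tab:results}).
We first observe that a block has to look for its nearest neighbor only \emph{once}, when it is created.
This gives an optimal generic algorithm and a near-linear one for hyperrectangles.
Our main technical result is a \emph{near-linear} algorithm for the Euclidean plane, which computes the hulls for all thresholds simultaneously.
It rests on the fact that the perimeters of the blocks, measured in units of the threshold, sum to $\bigo(m)$ over all scales.
We also break the quadratic bound in \emph{every} fixed Euclidean dimension.
Finally, we prove that, under the Strong Exponential Time Hypothesis (SETH), near-linear time extends neither to all fixed Euclidean dimensions nor to Boolean functions.

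\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Domain & \citet{SHW} & This paper\\
\midrule
Generic: calls & $\bigo(mN)$ & $\Theta(mN)$ is optimal\\
Generic: other time & $\bigo(m^2\log m)$ & $\bigo(m\log m)$\\
Generic: storage & $\bigo(m^2)$ & $\bigo(m)$\\
Hyperrectangles, $d$ fixed & $\bigo(m^2\log m+mn)$ & $\bigo(N\log^{d+1}N)$\\
Polygons & $\bigo(mN\log m)$ & $\bigo(N\log^2N)$\\
Polytopes, $d$ fixed & at least $m^2$ & $\softo(Nm^{1-1/(d^2+d+1)})$\\
Boolean functions & $\bigo(dmN)$ & no $m^{2-\varepsilon}d^{\bigo(1)}$ under SETH\\
\bottomrule
\end{tabular}
\caption{Bounds for $m$ positive and $n$ negative examples in dimension $d$, with $N=m+n$. ``Other time'' excludes constant work per call. The bound for polytopes assumes integer coordinates with $\bigo(\log N)$ bits.}
\label{tab:results}
\end{table}

\medskip\noindent
\textbf{Outline} \ Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} states the problem.
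Section~\ref{sec:merging} describes weakly convex hulls in terms of merges.
Section~\ref{sec:generic} contains the generic algorithm, Section~\ref{sec:euclid} the Euclidean algorithms, and Section~\ref{sec:lower} the lower bounds.
Open problems follow in Section~\ref{sec:conclusion}.

\section{Related Work}
\label{sec:related}

To our knowledge, the bounds of \citet{SHW} are the best published ones for the problem.
Their algorithm is a form of \emph{agglomerative clustering}.
For arbitrary cluster distances, \citet{Eppstein2000} performs such clustering in $\bigo(m^2)$ time and space, or in $\bigo(m^2\log^2m)$ time and linear space.
His first result already removes the logarithmic factor from the generic bound, at the cost of quadratic space.
Storing a nearest neighbor for each cluster is an old device \citep{Anderberg1973,Muellner2011}, and our argument about the younger member of a closest pair follows Eppstein's analysis of conga lines.
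Those methods repeat searches when a neighbor disappears, which turns out to be unnecessary here.

The closest geometric results concern merging \emph{intersecting} hulls.
\citet{Barba2013} compute the outcome of this process for the convex hulls or bounding boxes of a plane forest in $\bigo(N\log^2N)$ time.
\citet{Dahlhaus2019} do so for the convex hulls of disjoint polygons.
Both papers show that the order of merges is irrelevant, as does our Lemma~\ref{lm:merge}, and both exploit connected skeletons inside the hulls, as does our Lemma~\ref{lm:planar}.
They detect intersections by ray shooting \citep{Ishaque2012}.
We have to detect \emph{proximity}, at thresholds that become known only during the process, and use a different method.

Our algorithm for higher dimensions maintains separating hyperplanes as certificates, in the spirit of kinetic data structures \citep{Basch1999}.
It repairs them by using the ellipsoid method as a mistake-bounded learner, an idea due to \citet{Maass1994}.

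The lower bound for Boolean functions is a short consequence of the hardness of closest pair \citep{Karthik2019}.
\citet{Saha2026} recently proved SETH-hardness in every superconstant dimension for furthest pair and related problems.
Our Euclidean lower bound is of the same type, but has a direct and elementary proof.

\section{Preliminaries}
\label{sec:prelim}

We follow the terminology of \citet{SHW}.
Let $\M=(X,D)$ be a complete metric space.
The distance $D(A,B)$ of two sets is the infimum of the distances between their points.
A closed set $C\subseteq X$ is \emph{$\theta$-convex} if, for all $x,y\in C$ with $D(x,y)\le\theta$, it contains every $z$ with $D(x,z)+D(z,y)=D(x,y)$.
It is \emph{convex} if this holds for all $\theta$.
We write $\rho_\theta(A)$ and $\rho(A)$ for the smallest $\theta$-convex and the smallest convex superset of $A$.
The set $\rho_\theta(A)$ grows with $\theta$ and is contained in $\rho(A)$.
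A set is \emph{$\theta$-connected} if any two of its points are linked within the set by finitely many steps of length at most $\theta$.
The \emph{blocks} of a $\theta$-convex set are its maximal $\theta$-connected subsets.

The space is \emph{blockwise convex} for $\tau\ge0$ if, for all $\theta\ge\tau$ and all finite $A$, the set $\rho_\theta(A)$ is convex whenever it is $\theta$-connected, and the distance between any two such connected hulls is attained.\footnote{\citet{SHW} state the first condition for $\theta=\tau$. They regard its extension to larger $\theta$ and the attainment of distances as automatic. Since their proof uses both, we make them part of the definition.}
They establish blockwise convexity for the following spaces:
\begin{itemize}
\item the Hamming cube $\{0,1\}^d$ with $\tau=2$, where the blocks are subcubes;
\item $[0,1]^d$ with the Manhattan distance $D_1$ and $\tau>0$, where the blocks are axis-aligned hyperrectangles;
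\item $\R^2$ with the Euclidean distance $D_2$ and $\tau>0$, where the blocks are convex polygons.
\end{itemize}
Their argument for the plane applies to every $(\R^d,D_2)$: a $\theta$-connected $\theta$-convex set is closed, connected, and locally convex, and hence convex by the Tietze--Nakajima theorem.

\begin{problem}[{\citealp[Problem~8]{SHW}}]
\label{problem}
\emph{Given} a space that is blockwise convex for $\tau$ and disjoint finite sets $E^+\ne\emptyset$ and $E^-$, \emph{return} representations of the blocks of the largest set $\rho_\theta(E^+)$, $\theta\ge\tau$, that is disjoint from $E^-$. Return ``\fn{No}'' if there is no such set.
\end{problem}

Throughout, $m=|E^+|\ge2$, $n=|E^-|$, and $N=m+n$.
A generic algorithm handles representations of blocks through four functions.
$\fn{Singleton}(x)$ represents $\{x\}$, and $\fn{Distance}$ returns the distance of two blocks.
$\fn{Join}$ takes $\theta$ and two blocks at distance at most $\theta$, and represents the $\theta$-convex hull of their union.
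$\fn{Membership}$ decides whether a point lies in a block.
Their running times are denoted by $T_S$, $T_D$, $T_J$, and $T_M$.
Theorem~13 of \citet{SHW} solves Problem~\ref{problem} in time
\begin{equation}
\label{eq:old}
\bigo(m^2\log m+mT_S+m^2T_D+mT_J+mnT_M)\enspace.
\end{equation}
Our geometric algorithms run on a real RAM. As usual for quadtrees, we allow the floor function and the binary logarithm.

\section{Weakly Convex Hulls by Merging}
\label{sec:merging}

All our algorithms maintain a partition of $E^+$ into \emph{classes} and merge two classes at a time.
This section shows when such a partition describes a weakly convex hull.

\begin{definition}
A set $A\subseteq E^+$ is a \emph{$\theta$-cluster} if it is a singleton or the disjoint union of two $\theta$-clusters $A_1,A_2$ with $D(\rho(A_1),\rho(A_2))\le\theta$.
\end{definition}

A $\theta$-cluster is also a $\theta'$-cluster for all $\theta'\ge\theta$.
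The following lemma is implicit in the correctness proof of \citet{SHW}.

\begin{lemma}
\label{lm:merge}
Let $\M$ be blockwise convex for $\tau$ and let $\theta\ge\tau$.
\begin{enumerate}[label=(\roman*)]
\item For every $\theta$-cluster $A$, the set $\rho_\theta(A)$ is $\theta$-connected and equals $\rho(A)$.
\item If $E^+$ is partitioned into $\theta$-clusters whose convex hulls have pairwise distances greater than $\theta$, then these hulls are the blocks of $\rho_\theta(E^+)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\theta=0$ all clusters are singletons, so let $\theta>0$.
We prove (i) by induction, the case of singletons being clear.
If $A=A_1\cup A_2$ as in the definition, then $S=\rho(A_1)\cup\rho(A_2)$ is $\theta$-connected and $\rho_\theta(S)=\rho_\theta(A)$.
The block of $\rho_\theta(S)$ containing $S$ contains every point of $\rho_\theta(S)$ within distance $\theta$ of one of its points.
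It is therefore closed and $\theta$-convex, and so it equals $\rho_\theta(S)$.
Blockwise convexity now gives (i).

In (ii), the union of the hulls is $\theta$-convex and contains $E^+$.
By (i), it is contained in $\rho_\theta(E^+)$, and each of the hulls is $\theta$-connected.
\end{proof}

The partition in (ii) exists by greedy merging, and it is unique by the lemma. We denote it by $\Pi_\theta$.
In the plane, separation can be checked by looking at single examples.

\begin{lemma}
\label{lm:planar}
Let $A,B$ be $\theta$-clusters in $(\R^2,D_2)$ such that every point of either set has distance greater than $\theta$ from the convex hull of the other.
Then $D_2(\rho(A),\rho(B))>\theta$.
\end{lemma}
\begin{proof}
We use induction on $|A|+|B|$. There is nothing to prove if $A$ or $B$ is a singleton.
Otherwise, write $A=A_1\cup A_2$ as in the definition.
By induction, $\rho(A_1)$ and $\rho(A_2)$ have distance greater than $\theta$ from $\rho(B)$.
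Together with a segment of length at most $\theta$ joining them, they form a connected set $K$ with $A\subseteq K\subseteq\rho(A)\setminus\rho(B)$.

Suppose that $\rho(A)$ meets $\rho(B)$.
Neither polygon contains a vertex of the other, so an edge $aa'$ of $\rho(A)$ properly crosses an edge $bb'$ of $\rho(B)$.
The line $\ell$ through $b$ and $b'$ separates $a$ from $a'$ and hence meets $K$.
But the segment $\ell\cap\rho(A)$ contains the crossing point and neither $b$ nor $b'$, so it lies in $\rho(B)$.
This contradicts $K\cap\rho(B)=\emptyset$.
Thus the polygons are disjoint, and their distance is attained at a vertex of one of them.
\end{proof}

\section{The Generic CHF Algorithm}
\label{sec:generic}

Algorithm~\ref{alg:generic} keeps a representation of $\rho(A)$ for each class $A$, and a priority queue $Q$ of \emph{entries} $(\kappa,a,b)$ with key $\kappa$ and $a,b\in E^+$.
An entry asserts that the hulls of the classes of $a$ and $b$ have distance at most $\kappa$.
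Since classes only grow, an assertion that is true once remains true.
An entry is \emph{live} if $a$ and $b$ are in different classes.

The procedure $\fn{Add}(A)$ finds a class $B$ of the current family $\Pi$ that minimizes $\kappa=D(\rho(A),\rho(B))$, inserts $(\kappa,a,b)$ into $Q$ for some $a\in A$ and $b\in B$, and adds $A$ to $\Pi$.
If $\Pi$ is empty, it performs only the last step.

\begin{algorithm}[t]
\caption{\sc Consistent Hypothesis Finding with One Search per Block}
\label{alg:generic}
\begin{algorithmic}[1]
\State $\theta\gets\tau$, $\Pi\gets\emptyset$, $Q\gets\emptyset$
\ForAll{$x\in E^+$} call $\fn{Singleton}(x)$ and $\fn{Add}(\{x\})$
\EndFor
\While{$|\Pi|>1$}
\State extract minima from $Q$ until a live entry $(\kappa,a,b)$ is found \label{line:pop}
\State $\theta\gets\max\{\theta,\kappa\}$
\State remove the classes $A\ni a$ and $B\ni b$ from $\Pi$
\State \fn{Join} their hulls at threshold $\theta$ and call $\fn{Add}(A\cup B)$
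\If{$\rho(A\cup B)\cap E^-\ne\emptyset$} \label{line:test}
\If{$\theta=\tau$} \Return ``\fn{No}''
\Else\ undo all merges made at threshold $\theta$ and \Return $\Pi$
\EndIf
\EndIf
\EndWhile
\State \Return $\Pi$
\end{algorithmic}
\end{algorithm}

Let $T_N$ bound the amortized time of an insertion, a deletion, or a nearest-block query in $\Pi$, and let $T_E$ bound the time of the test in line~\ref{line:test}.

\begin{theorem}
\label{thm:generic}
In every space that is blockwise convex for $\tau$, Algorithm~\ref{alg:generic} solves Problem~\ref{problem} with fewer than $2m$ nearest-block queries, in time
\begin{equation}
\label{eq:new}
\bigo\bigl(m\,(\log m+T_S+T_J+T_N+T_E)\bigr)\enspace.
\end{equation}
Using only the four generic functions, it stores $\bigo(m)$ numbers and representations and runs in time
$\bigo(mT_S+m^2T_D+mT_J+mnT_M)$.
\end{theorem}
\begin{proof}
We claim that $\kappa$ in line~\ref{line:pop} equals the smallest distance $\delta$ between the hulls of two classes.
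Every live entry has key at least $\delta$.
Conversely, let $A',B'$ attain $\delta$, where $A'$ was added after $B'$.
The call $\fn{Add}(A')$ inserted an entry with key at most $\delta$, with one example in $A'$ and one outside.
As $A'$ is still a class, this entry is live.
It is also still in $Q$, because no entry extracted earlier is live. This proves the claim.

Consequently, all classes are $\theta$-clusters at all times.
When the threshold is about to rise from $\theta$ to $\kappa$, Lemma~\ref{lm:merge}(ii) gives $\Pi=\Pi_{\theta'}$ for all $\theta'\in[\theta,\kappa)$.
The corresponding hull is consistent, because each class that is not a singleton has been tested.
If line~\ref{line:test} finds a negative example, then Lemma~\ref{lm:merge}(i) shows that the hulls for $\theta$ and for all larger thresholds are inconsistent.
If it never finds one, the output is $\rho(E^+)$.
Hence the algorithm is correct.

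At most $2m-1$ classes are created.
The queue and the relabeling of the smaller class in each merge take $\bigo(m\log m)$ time in total, which gives \eqref{eq:new}.
With exhaustive search, there are at most $\binom m2+\binom{m-1}2=(m-1)^2$ calls to \fn{Distance} and at most $(m-1)n$ calls to \fn{Membership}.
\end{proof}

Unlike \eqref{eq:old}, the bound \eqref{eq:new} has no inherently quadratic term, as the following application shows.

\subsection{Learning Weakly Convex Unions of Hyperrectangles}

\begin{theorem}
\label{thm:boxes}
For fixed $d$ and any $\tau>0$, Problem~\ref{problem} for $([0,1]^d,D_1)$ can be solved in time $\bigo(N\log^{d+1}N)$.
\end{theorem}
\begin{proof}
We combine range trees and segment trees in the standard way \citep[see][]{deBerg2008}.
The distance between a query box and a stored box is the sum of the distances between their projections $[l,u]$ and $[l',u']$ on the axes.
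On each axis, exactly one of the cases
\[
u'<l,\qquad l'>u,\qquad l\le l'\le u,\qquad l'<l\le u'
\]
holds, and it contributes $l-u'$, $l'-u$, $0$, or $0$, respectively.
Each case says that a value given by one box lies in a range given by the other.

All values are coordinates of examples. For each axis, build a balanced tree over these coordinates.
A value lies in a range if and only if its root path contains one of the $\bigo(\log N)$ canonical nodes of the range.
So we can give each stored box and each query box $\bigo(\log N)$ labels of the form (case, node) per axis, such that a case holds exactly if the two boxes share a label for it.

For each $d$-tuple of labels that occurs, keep the stored boxes having this tuple in a search tree, ordered by the sum of their own terms $-u'$ and $l'$ in the cases specified by the tuple.
A query inspects the minimum for each of its tuples.
Each box has $\bigo(\log^dN)$ tuples, so $T_N=\bigo(\log^{d+1}N)$.
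A second copy of the structure stores $E^-$ as degenerate boxes.
It is built in time $\bigo(n\log^{d+1}N)$ and gives the same bound on $T_E$.
The claim follows from Theorem~\ref{thm:generic}.
\end{proof}

\section{The Euclidean Setting}
\label{sec:euclid}

In this section $D=D_2$, and blocks are represented by their vertices.
We know of no sufficiently fast structure for general nearest-block queries in this setting.
Instead, we use the fact that a cluster of large extent must contain many examples.

\subsection{Learning Weakly Convex Unions of Polygons}

We compute $m-1$ merges with nondecreasing thresholds such that, for every $\theta>0$, the merges with threshold at most $\theta$ produce $\Pi_\theta$.
We call such a sequence the \emph{hierarchy} of $E^+$.
Until the last step, ``example'' means positive example.
We use the following standard tools.

\begin{enumerate}[label=(T\arabic*)]
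\item A Euclidean minimum spanning tree (MST) can be computed in time $\bigo(m\log m)$ \citep{PS1985}.
\item For convex polygons stored in balanced trees, inserting a point, finding an extreme point, intersecting with a line, and forming the hull of two polygons separated by an axis-parallel line take $\bigo(\log m)$ time \citep{PS1985,OvL1981}. Path copying leaves the operands intact. The distance of two polygons can be computed in $\bigo(\log^2m)$ time \citep{Dobkin1983,Edelsbrunner1985}.
\item After $\bigo(m\log^2m)$ preprocessing, the hull of the examples in any dyadic square is available in $\bigo(\log m)$ time. For this, use a compressed quadtree \citep[Chapter~2]{HarPeled2011}. The hull of a node is obtained from that of its largest child by inserting the remaining points.
\item After $\bigo(m\log m)$ preprocessing, the first example above or below a given height in a given vertical strip can be found in $\bigo(\log m)$ time, by a layered range tree \citep[Chapter~5]{deBerg2008}. The same holds for horizontal strips.
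\end{enumerate}

\subsubsection*{Phases and Fronts}

The algorithm works in \emph{phases}, indexed by the integer powers $s$ of two.
Phase $s$ turns $\Pi_{2s}$ into $\Pi_{4s}$.
We begin with $2s$ smaller than all distances between examples and stop when one class remains.
Fix a phase, and call the classes of $\Pi_{2s}$ \emph{atoms}.

A \emph{cell} is a square $[is,(i+1)s)\times[js,(j+1)s)$ with integers $i,j$. The cells form \emph{columns} and \emph{rows}.
Since a cell has diameter less than $2s$, its examples belong to a single atom.
A cell is \emph{foreign} to a class $A$ if it contains an example outside $A$.
It \emph{touches} $A$ if its closure meets $\rho(A)$.
By convexity, the cells of a column that touch $A$ are consecutive. If there are any, we speak of a \emph{column of $A$}.

For each of its columns, $A$ has a \emph{record} with the following data.
\begin{itemize}
\item The \emph{anchor} is some cell of the column that touches $A$.
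\item The \emph{upper front} is the lowest foreign cell at or above the anchor, if there is one. The \emph{lower front} is defined symmetrically.
\item The \emph{upper window} is the set of all examples in the upper front and the seven cells directly above it. It is empty if there is no upper front. The \emph{lower window} is defined symmetrically.
\end{itemize}
Rows have analogous records, with left and right fronts and windows.

For each of the four directions, the windows of $A$ are the leaves of a balanced tree, in their natural order.
Each node stores the hull of the windows below it, as in \citet{OvL1981}.
There are $\bigo(m)$ leaves, because the diameter of $A$ is at most $4sm$.
By (T2) and (T3), a node can be computed in $\bigo(\log m)$ time.
Hence $\bigo(\log^2m)$ time suffices to change a leaf, to split or concatenate trees, or to minimize a linear function over an interval of windows.

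Let $w(A)$ be the width plus the height of the bounding box of $A$.
An atom is \emph{active} if $w(A)\ge s$ or if it contains an endpoint of an MST edge whose length is in $(2s,5s]$.

\begin{lemma}
\label{lm:active}
If an example outside an atom $A$ is within distance $4s$ of $\rho(A)$, then $A$ is active.
\end{lemma}
\begin{proof}
If $w(A)<s$, then this example is within $5s$ of a point of $A$.
So some MST edge leaving $A$ has length at most $5s$.
It joins different atoms and is therefore longer than $2s$.
\end{proof}

The edges of $\rho(A)$ join consecutive extreme points and are directed counterclockwise, so a segment has two edges.
An edge $e$ \emph{faces} those of the four axis directions that have positive inner product with its outer normal.
Let $h_e$ be the signed distance from the line through $e$, positive on the outer side.
If $e$ has $x$-projection $[x_1,x_2]$, a column is \emph{inner} for $e$ if its $x$-projection lies in $[x_1+4s,x_2-4s]$.
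The $\bigo(1)$ other columns whose closures meet $e$ are \emph{outer}.
Inner rows are defined in the same way.

\subsubsection*{The Algorithm for One Phase}

We use a queue $Q$ of entries as in Section~\ref{sec:generic}, and ignore entries with key above $4s$.
Edges and columns of a class may be \emph{marked}, which means that they have to be tested.

\paragraph{Initialization.}
Set $\theta=2s$. Nothing is marked.
For each active atom $A$, build its records and trees.
No foreign cell touches an atom, so each front is the first nonempty cell beyond the touching cells and is found by (T4).
For each foreign cell within distance $4s$ of $\rho(A)$, insert an entry for an example of $A$ and an example of the cell.
Its key is the distance between $\rho(A)$ and the hull of the examples in the cell.
These cells lie near the boundary of $\rho(A)$, which has length at most $2w(A)$, and can be listed column by column.
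Thus $A$ is initialized in time $\bigo((1+w(A)/s)\log^2m)$.
The records of an inactive atom are built when it first takes part in a merge.

\paragraph{Merging.}
Let $A=A_1\cup A_2$, where $|A_1|\ge|A_2|$.
Relabel the examples of $A_2$ and insert them into $\rho(A_1)$.
An edge of $\rho(A)$ is \emph{new} if it has one endpoint in each part.
The columns of $A$ are treated as follows.
\begin{itemize}
\item A column of exactly one part keeps its record and any mark. The record is still correct, since the other part has no example in this column.
\item A column of both parts keeps the anchor of $A_1$. Each front of $A_1$ is advanced by (T4), one nonempty cell at a time, until it is foreign to $A$ or no cell is left. The column is marked.
\item A column of neither part contains no example of $A$. It gets any touching cell as its anchor, its fronts are found by (T4), and it is marked.
\end{itemize}
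Rows are updated in the same way, without marks.
Finally, mark all new edges and their outer columns. Surviving edges keep their marks.

\paragraph{Testing a column of $A$.}
If one of its fronts touches $A$, merge $A$ with the class of the examples in that front. Otherwise, remove the mark.

\paragraph{Testing an edge $e=uv$ of $\rho(A)$.}
Carry out the following for each direction that $e$ faces. We describe the upward direction.
Find an example $q$ that minimizes $h_e$ over the upper windows of the inner columns, if there is one.
\begin{enumerate}[label=(\alph*)]
\item If $h_e(q)\le0$, merge $A$ with the class of the upper front in the column of $q$.
\item If $0<h_e(q)\le2s$, merge $A$ with the class of $q$.
\item If $2s<h_e(q)\le4s$, insert the entry $(h_e(q),u,q)$.
\end{enumerate}
A merge ends the test and leaves $e$ marked if it survives.
If no merge occurs, remove the mark and perform one more step.
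\begin{enumerate}[label=(\alph*),start=4]
\item For each foreign cell within distance $17s$ of $u$ or $v$, insert an entry for $u$ and an example of the cell. Its key is the distance between $e$ and the hull of the examples in the cell.
\end{enumerate}

\paragraph{Main loop.}
As long as something is marked, test it.
When nothing is marked, extract the live entry of smallest key $\kappa$, set $\theta\gets\max\{\theta,\kappa\}$, merge its two classes, and repeat.
The phase ends when there are neither marks nor live entries.
Every merge is recorded with the current value of $\theta$.

\subsubsection*{Correctness and Running Time}

We first show that every merge is justified, and then that none is overlooked.

\begin{lemma}
\label{lm:sound}
The assertions of all entries are true, and all classes are $\theta$-clusters for the current $\theta$.
\end{lemma}
\begin{proof}
The entries from the initialization and from (d) are true by definition.
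In (b) and (c), $q$ lies outside $\rho(A)$.
Since its column is inner and $h_e(q)\le4s$, its orthogonal projection onto the line through $e$ lies on $e$. Hence $D(q,e)=h_e(q)$.

In (a), $q$ lies on or below $e$.
The upper front is then between the anchor and the cell containing the point of $e$ vertically above $q$, so it touches $A$.
The examples of a touching cell are within distance $\sqrt2s<\theta$ of $\rho(A)$.
This justifies the merges in (a) and in column tests.
\end{proof}

\begin{lemma}
\label{lm:touch}
When nothing is marked, no class is touched by a foreign cell.
\end{lemma}
\begin{proof}
Suppose that a foreign cell in column $J$ touches $A$. Then $A$ is not an atom.
By symmetry, assume that the cell is at or above the anchor, so that the upper front $F$ touches $A$.
Let $z$ be a highest point of $\rho(A)$ in the closure of $J$.
Choose an edge $e$ containing $z$ that faces upward, or any edge if $\rho(A)$ is a vertical segment.

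Let $A^0\subset A^1\subset\dots\subset A^r=A$ be the classes of this phase that contain both endpoints of $e$.
Each of them has $e$ as an edge and $J$ as a column.
If $A^i$ has the same record in $J$ as $A$, then $F$ touches $A^i$, because the anchor touches $A^i$ and $z\in\rho(A^i)$.

Assume first that $J$ was marked by a merge creating some $A^i$, and consider the last such merge.
From then on, the record was inherited unchanged.
So $F$ touched the class in every later test of $J$, and the mark cannot have been removed.
This is a contradiction.

Otherwise, the record is the same for all $A^i$, and $F$ touches all of them.
Then $A^0$ is not an atom, and $e$ was marked as a new edge when $A^0$ was created.
As $J$ was not marked, it is inner for $e$. In particular, $e$ is not vertical and so faces upward.
The examples of $F$ belong to the upper window and satisfy $h_e\le\sqrt2s$.
So every test of $e$ ended with a merge, and $e$ is still marked, again a contradiction.
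\end{proof}

\begin{lemma}
\label{lm:complete}
Suppose that nothing is marked.
If $A$ is a class and $p\notin A$ is an example with $\delta=D(p,\rho(A))\le4s$, then $Q$ has a live entry with key at most $\delta$.
\end{lemma}
\begin{proof}
Extracted entries are no longer live, so it suffices to find a live entry that was inserted at some time.
By Lemma~\ref{lm:touch}, $\delta>0$. Let $z$ be the point of $\rho(A)$ nearest to $p$.
If $z$ lies in the hull of an atom contained in $A$, then this atom is active by Lemma~\ref{lm:active}.
Its initial entry for the cell of $p$ is as required.

Otherwise, $z$ is interior to an edge $e$ with $h_e(p)=\delta$ whose endpoints are in different atoms.
This edge was new at some time.
Consider the test that removed its mark, and let $A'\subseteq A$ be its class at that time.
If $z$ is within $13s$ of an endpoint of $e$, then $p$ is within $17s$ of it, and step (d) inserted the required entry.

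In the remaining case, we may assume by symmetry that $e$ faces upward and has slope in $[-1,1]$.
The $x$-coordinate of $z$ differs from those of both endpoints by more than $13s/\sqrt2>9s$, and that of $p$ by more than $5s$.
So the column $J$ of $p$ is inner, and $p$ lies above $e$.
If the cell of $p$ were below the anchor of $A'$ in $J$, it would lie between two cells touching $A'$.
It would then touch $A$, contrary to Lemma~\ref{lm:touch}.
Hence the upper front of $A'$ in $J$ exists and is at or below the cell of $p$.

Let $p'$ be an example in this front. It lies above $e$, since the test caused no merge.
The point $p$ is at most $4\sqrt2s$ vertically above $e$, and the height of $e$ varies by at most $s$ within $J$.
So $p$ is at most $(4\sqrt2+1)s<7s$ higher than $p'$, and $p$ belongs to the upper window.
The minimizer $q$ therefore satisfied $2s<h_e(q)\le\delta$, and step (c) inserted an entry for it.
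This entry is live, because $e$ is still an edge of $\rho(A)$ and $h_e(q)>0$.
\end{proof}

These lemmas give our main result for the plane.

\begin{theorem}
\label{thm:plane}
The hierarchy of $m$ points in $(\R^2,D_2)$ can be computed in time $\bigo(m\log^2m)$.
For any $\tau>0$, Problem~\ref{problem} for $(\R^2,D_2)$ can be solved in time $\bigo(N\log^2N)$.
\end{theorem}
\begin{proof}
Suppose that nothing is marked, that $\theta'\in[\theta,4s]$, and that all live keys exceed $\theta'$.
By Lemma~\ref{lm:sound}, the classes are $\theta'$-clusters.
By Lemmas~\ref{lm:complete} and~\ref{lm:planar}, their hulls have pairwise distances greater than $\theta'$.
By Lemma~\ref{lm:merge}, the partition is $\Pi_{\theta'}$.
This applies before every increase of $\theta$ and at the end of the phase, so the recorded merges form the hierarchy.

For the running time, consider a merge of $A_1$ and $A_2$ at threshold $\theta$.
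Let $o$ be the length of the intersection of the $x$-projections of their hulls, plus the corresponding length for the $y$-projections. Then
\begin{equation}
\label{eq:width}
w(A_1\cup A_2)\le w(A_1)+w(A_2)-o+2\theta\enspace.
\end{equation}

\emph{Initialization.}
Let $\theta_1,\dots,\theta_{m-1}$ be the thresholds of all merges. By \eqref{eq:width},
\begin{equation}
\label{eq:total}
\sum_s\sum_{A\in\Pi_{2s}}\frac{w(A)}s\le\sum_{i=1}^{m-1}\ \sum_{s\ge\theta_i/2}\frac{2\theta_i}s\le8m\enspace,
\end{equation}
where $s$ ranges over powers of two.
In particular, at most $8m$ atoms have $w(A)\ge s$, counted over all phases.
An MST edge activates at most two atoms in each of at most two phases, and a merge involves at most two inactive atoms.
So all initializations together take $\bigo(m\log^2m)$ time.

Active atoms can be listed without scanning the others.
An atom of phase $s$ with $w(A)\ge s$ was active or was created in phase $s/2$, and the remaining active atoms are read off the sorted MST edges.
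A phase without active atoms makes no merge. In that case we jump to the next phase in which an MST edge activates an atom.

\emph{Merges.}
Summing \eqref{eq:width} within each phase and using $\theta\le4s$ and \eqref{eq:total}, we see that the sum of $1+o/s$ over all merges is $\bigo(m)$.
A merge changes or creates $\bigo(1+o/s)$ records, since a gap between the two projections has length at most $4s$.
The other records form $\bigo(1)$ intervals, which are moved by splitting and concatenating trees.

A merge also creates only $\bigo(1+o/s)$ new edges.
Indeed, a new edge joins different atoms, so one of its two projections is longer than $s$.
Consider the new edges that face upward and have an $x$-projection longer than $s$.
Their projections have disjoint interiors.
Except for the leftmost and the rightmost, each has points of both $A_1$ and $A_2$ on either side, and so it projects into the intersection.
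The other three directions are symmetric.

We have $\sum|A_2|\le m\log_2m$ over all merges.
Thus relabeling, hull insertions, and finding the new edges take $\bigo(m\log^2m)$ time.

To bound the advances of fronts, call an example \emph{enclosed} if its cell is strictly between the two fronts of its class in its column, where missing fronts are at infinity.
All examples of an atom are enclosed.
In a merge, declare the examples of $A_2$ not enclosed. No example of $A_1$ loses the property.
Each advance passes a cell whose examples become enclosed, and no cell is passed more than twice in one merge.
The same holds for rows.
So there are $\bigo(m\log m)$ advances, each taking $\bigo(\log m)$ time.

\emph{Tests.}
By the above, $\bigo(m)$ marks are set in total.
Each test removes a mark or causes a merge, takes $\bigo(\log^2m)$ time, and inserts $\bigo(1)$ entries.
Marks of edges that have disappeared are discarded when they are encountered.
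This proves the first claim.

For the second claim, recall that the hulls grow with $\theta$.
We can therefore use binary search over $\tau$ and the thresholds $\theta_i>\tau$.
Each of the $\bigo(\log m)$ steps builds the disjoint polygons of one partition and locates $E^-$ among them by a plane sweep, in time $\bigo(N\log N)$.
\end{proof}

The algorithm needs no general position assumption, and its running time does not depend on the ratio of the largest to the smallest distance.

\subsection{Learning Weakly Convex Unions of Polytopes}

The preceding argument uses planarity both in Lemma~\ref{lm:planar} and in bounding the size of a boundary by the diameter.
In higher dimensions, we treat small and large classes separately.
Let $d\ge3$ be fixed, and let $\tau>0$ and all coordinates be integers of absolute value at most $U\ge2$.
The notation $\softo$ hides factors polynomial in $\log(NU)$.
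We need two further tools.

\begin{enumerate}[label=(T\arabic*),start=5]
\item Partition trees \citep{Matousek1992} maintain a set in $\R^j$, for fixed $j$, under $K$ insertions and any deletions in amortized time $\softo(1)$ each. They find a point in a query halfspace, if there is one, in time $\softo(K^{1-1/j})$, and report all such points in additional time $\softo(1)$ per point. (Insertions use the logarithmic method, and deletions use counters in the nodes.)
\item In fixed dimension, the ellipsoid method \citep{GLS1988} proposes candidates for a point of a convex set that lies in a given ball of radius $U^{\bigo(1)}$. Given a linear constraint of the set that the candidate violates, it computes the next candidate in time $\softo(1)$. If the set contains a ball of radius $U^{-\bigo(1)}$, then at most $L=\bigo(\log U)$ candidates are rejected.
\end{enumerate}

\begin{theorem}
\label{thm:polytopes}
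Under these assumptions, Problem~\ref{problem} for $(\R^d,D_2)$ can be solved in time $\softo\bigl(Nm^{1-1/(d^2+d+1)}\bigr)$.
\end{theorem}
\begin{proof}
\emph{Thresholds.}
The distance between the hulls of two sets of examples equals the distance between the affine hulls of two of their faces.
Its square is thus a quotient of two Gram determinants of integer vectors, and has denominator $U^{\bigo(1)}$.
Hence there is an integer $M=U^{\bigo(1)}$ such that distinct distances differ by more than $1/M$.
The partition $\Pi_\theta$ changes only at such distances.
So every $\Pi_\theta$ with $\theta\ge\tau$ occurs at one of $U^{\bigo(1)}$ values $\tau+i/M$.
By binary search, it suffices to compute $\Pi_\theta$ and test its consistency for $\bigo(\log U)$ of these values.
For each of them, and also for $\theta=0$, the bound on denominators shows that any distance greater than $\theta$ is at least $\theta+\eta$, where $\eta=U^{-\bigo(1)}$ and $\eta\le1$.

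\emph{Separation tests.}
A \emph{separator} for $(A,B)$ is a pair $(u,c)\in\R^{d+1}$ with $\|u\|\le1$, $|c|\le dU+1$, and
\[
\langle u,a\rangle\le c\quad(a\in A),\qquad\langle u,b\rangle>c+\theta\quad(b\in B)\enspace.
\]
If a separator exists, then $D(\rho(A),\rho(B))>\theta$.
Conversely, if this distance is at least $\theta+\eta$, then some $(u,c)$ with $\|u\|=1$ satisfies the displayed inequalities with slack $\eta/2$.
The separators then contain a ball of radius $U^{-\bigo(1)}$.
So (T4) either finds a separator or, after more than $L$ rejections, proves that the distance is at most $\theta$.
All constraints remain valid when $A$ and $B$ grow.
The test can therefore be \emph{resumed}, and it considers $\bigo(L)$ candidates over its whole lifetime.

\emph{Small classes.}
Let $k=\lceil m^{d/(d^2+d+1)}\rceil$.
Call a class \emph{small} if it has fewer than $k$ examples, and \emph{large} otherwise.
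By induction, a $\theta$-cluster $A$ has diameter at most $(|A|-1)\theta$.
We insert the examples one by one and maintain a family of small classes whose hulls have pairwise distances greater than $\theta$.
One representative of each is stored in a grid of side length $k\theta$.
An incoming small class is tested against the stored classes whose representatives are within $3k\theta$ of its own.
There are $\bigo(k^d)$ of these, because the representatives are more than $\theta$ apart, and each test takes $\softo(k)$ time.
If one of them is within distance $\theta$, we remove it and continue with the union, which we set aside if it is large.
Otherwise, we store the incoming class.
This stage takes $\softo(mk^{d+1})$ time and leaves at most $m/k$ large classes.

\emph{Large classes.}
Give each class a name, and start a pending test for each pair of classes of which at least one is large.
For each large class, store by (T5) its examples and the current separators of its pairs.
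The separators are kept in two groups, according to the side on which the class lies.

Process the pending tests one at a time.
A candidate is checked against a small class directly, and against a large class by a halfspace query.
If a test finds a separator, store it.
If it proves that the distance is at most $\theta$, merge the two classes.
The class with more examples keeps its name and its tests, and the tests of the other class are dropped.
For each example that moves, the stored separators that it violates lie in a halfspace of $\R^{d+1}$ in each group.
Report and delete them, and make their tests pending again.

A class that is still small has not changed in this stage.
So, when no test is pending, all hulls have pairwise distances greater than $\theta$, and the partition is $\Pi_\theta$.

Let $K_1,K_2,\ldots\ge k$ be the greatest sizes reached under the names of the large classes.
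An example moves at most $\log_2m$ times, so $\sum_iK_i=\softo(m)$ and
\[
\sum_iK_i^{1-1/d}\le k^{-1/d}\sum_iK_i=\softo(mk^{-1/d})\enspace.
\]
Each name takes part in at most $m$ tests.
Hence checking candidates against large classes takes $\softo(m^2k^{-1/d})$ time.
Checking them against small classes, and storing and reporting separators, take $\softo(m^2/k)$ time.
The queries for moving examples take $\softo(m^{2-1/(d+1)})$ time.

\emph{Consistency and output.}
Test each negative example, with threshold $0$, against the $\bigo(k^d)$ nearby small classes and against all large classes.
This takes $\softo(n(k^{d+1}+mk^{-1/d}))$ time.
The vertices of the final blocks are found by testing each positive example against the rest of its class, in total time $\softo(m^{2-1/d})$.
Both $k^{d+1}$ and $mk^{-1/d}$ are $\bigo(m^{1-1/(d^2+d+1)})$, which proves the theorem.
\end{proof}

\section{Lower Bounds}
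\label{sec:lower}

We first show that no generic algorithm can match these bounds.
Here a \emph{generic} algorithm receives the examples as names and learns about the space only through the four functions of Section~\ref{sec:prelim}.
It may also compare representations for equality.

\begin{theorem}
\label{thm:oracle}
Let $n\ge1$. Every generic algorithm that solves Problem~\ref{problem} with probability at least $2/3$ makes $\Omega(m^2+mn)$ calls in expectation on some instance, even for finite spaces and $\tau=2$.
\end{theorem}
\begin{proof}
Take two \emph{hubs} and a set of \emph{terminals}.
Each terminal has two private neighbors, called \emph{links}, and every link is adjacent to both hubs. These edges have length $1$.
In addition, some disjoint pairs of terminals are \emph{matched}, that is, joined through a new \emph{midpoint} by two edges of length $1/2$.
A \emph{site} is an unmatched terminal, or a matched pair together with its midpoint.
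Let $X$ be the vertex set with the shortest-path metric.

Let $\theta\ge2$, and let $C$ be $\theta$-convex and $\theta$-connected. Then $C$ induces a connected subgraph.
If $C$ contains two links, it contains both hubs.
If it contains both hubs, it contains all links, hence all terminals, and hence equals $X$.
If it contains a hub and a terminal, it contains both links of that terminal.
So if $C\ne X$, it is contained in a hub plus one link, or in a site plus one adjacent link.
Then it has diameter at most $2$ and is convex.
Thus the space is blockwise convex for $2$, and any two points of different sites have convex hull $X$.
The distance between such points is $4$, plus $1/2$ for each of them that is a midpoint.

In the first base instance, all examples are unmatched terminals, and the solution consists of $m$ singletons.
Matching one pair of positive examples changes the solution. This gives $\binom m2$ variants.
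A call made on the base instance has a different outcome in a variant only if its arguments are the two matched examples.

In the second base instance, $\lfloor m/2\rfloor$ pairs of positive examples are matched, and the negative examples are the midpoints of $n$ further sites.
Moving one negative example to the midpoint of one positive pair changes the solution to ``\fn{No}''. This gives $n\lfloor m/2\rfloor$ variants.
A call made on the base instance has a different outcome in a variant only if one argument is the moved example and the other lies within the site of that pair.

In both cases, a call distinguishes at most one variant from the base instance.
A correct algorithm must distinguish each variant with probability at least $1/3$.
Summing over the variants proves the claim.
\end{proof}

For concrete spaces we use two known consequences of SETH, each valid for every $\varepsilon>0$.
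\begin{itemize}
\item There is a $c$ such that the smallest distance among $\nu$ points of a Hamming cube of dimension $(\log\nu)^c$ cannot be computed in time $\bigo(\nu^{2-\varepsilon})$ \citep[Theorem~1.4 and the remark following it]{Karthik2019}.
\item There is an integer $c$ such that, given $a_1,\dots,a_\nu,b_1,\dots,b_\nu\in\{0,1\}^{c\log_2\nu}$, one cannot decide in time $\bigo(\nu^{2-\varepsilon})$ whether some $a_i$ is orthogonal to some $b_j$ \citep{Williams2005,IPZ2001}.
\end{itemize}

\begin{theorem}
\label{thm:seth}
Assume SETH and let $0<\varepsilon<1$. The following hold even for $n=1$.
\begin{enumerate}[label=(\roman*)]
\item Problem~\ref{problem} for the Hamming cube $\{0,1\}^d$ and $\tau=2$ cannot be solved in time $m^{2-\varepsilon}d^{\bigo(1)}$.
\item There is a constant $d$ such that Problem~\ref{problem} for $(\R^d,D_2)$ cannot be solved in time $\bigo(m^{2-\varepsilon})$, even if $\tau$ and all coordinates are integers with $\bigo(\log m)$ bits.
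\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $S$ be a set of $\nu$ binary vectors and let $t\ge1$ be an integer.
Repeat every coordinate twice, and append two groups of $2t+1$ coordinates that are zero on $S$.
Add two points that are zero on the old coordinates and one on the first group.
On the second group, one of them is all zeros and the other is all ones.
These $\nu+2$ points are positive, and one point strictly between the two new points is negative.
The solution is $\rho_{2t}(E^+)$.
It has $\nu+2$ blocks if and only if all original distances in $S$ exceed $t$.
Trying all $t$ determines the smallest distance in $S$.

For (ii), take $c$ from the second fact above, applied with $\varepsilon/2$.
Let $r=\lceil20/\varepsilon\rceil$ and $t=cr$, and let $K\ge2$ be the least power of two with $K^r\ge\nu$.
After padding with zeros, cut each vector $a$ into pieces $a^1,\dots,a^t$ of $\log_2K$ bits.
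We also read a piece as an integer $w\in\{0,\dots,K-1\}$ and put $\pi(w)=(1,w,w^2)$.

In $\R^{3t}$, let $x(b)=(\pi(b^1),\dots,\pi(b^t))$.
Let $C(a)$ be the convex hull of all points that have $t\pi(w)$ in the $\ell$th triple and zeros elsewhere, where $1\le\ell\le t$ and the bit string $w$ is orthogonal to $a^\ell$.
If $a$ and $b$ are orthogonal, then $x(b)$ is the average of $t$ such points and lies in $C(a)$.
Otherwise, some piece $\beta=b^\ell$ is not orthogonal to $a^\ell$.
Consider the linear function
\[
\psi=y_2-2\beta y_1+(\beta^2-1)y_0
\]
of the $\ell$th triple $(y_0,y_1,y_2)$.
Since $\psi(\pi(w))=(w-\beta)^2-1$, it is nonnegative on $C(a)$ and equals $-1$ at $x(b)$.
Its norm is at most $\beta^2+2\le K^2$, so $D_2(x(b),C(a))\ge K^{-2}$.

Choose distinct $\alpha_1,\dots,\alpha_\nu\in\{0,\dots,K-1\}^r$. In dimension $d=2r+3t$, define
\[
P_i=\{\alpha_i\}\times[0,K]^r\times C(a_i),\qquad
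P'_j=[0,K]^r\times\{\alpha_j\}\times\{x(b_j)\}\enspace.
\]
If $a_i$ and $b_j$ are orthogonal, then $P_i$ meets $P'_j$.
If there is no orthogonal pair, the $2\nu$ polytopes have pairwise distances at least $K^{-2}$.

Each polytope is the hull of $\bigo(K)$ integer points with coordinates $\bigo(K^2)$.
Join one of these points to all the others by segments.
Divide every segment into $\lambda=\Theta(K^4)$ equal parts, where $\lambda$ is chosen so that all parts have length at most $\tau=K^{-2}/4$.
The endpoints of the parts are the positive examples.
Those of one polytope form a $\tau$-cluster whose hull is that polytope.
At distance greater than $1$ from the convex hull of all these points, add two positive examples that are $2\tau$ apart, and make their midpoint negative.

The hull $\rho_\theta(E^+)$ is consistent exactly for $\theta<2\tau$.
By Lemma~\ref{lm:merge}, the solution has $2\nu+2$ blocks if there is no orthogonal pair, and fewer otherwise.
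Scaling by $4K^2\lambda$ makes $\tau$ and all coordinates integers of size $K^{\bigo(1)}$.
Finally, $m=\bigo(\nu K^5)=\bigo(\nu^{1+5/r})$, so $m^{2-\varepsilon}=\bigo(\nu^{2-\varepsilon/2})$.
An algorithm with this running time would contradict the choice of $c$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Quadratic time is unavoidable for the CHF problem when the space is a black box, but not for the two geometric classes considered by \citet{SHW}.
Theorems~\ref{thm:boxes} and~\ref{thm:seth} also separate the two metrics.
The Manhattan distance admits near-linear time in every fixed dimension, whereas under SETH the Euclidean distance does not.

Several questions remain.
We do not know whether the plane admits time $\bigo(N\log N)$, or whether $\R^3$ admits near-linear time.
The exponent in Theorem~\ref{thm:polytopes} has the right limit under SETH, but we have not determined the best rate of convergence.
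Finally, like \citet{SHW}, we optimize over the weakly convex \emph{hulls} of the positive examples.
Their question about approximating the smallest number of blocks among \emph{all} consistent weakly convex sets is not addressed here.

\end{document}
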